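\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bT}{\boldsymbol{\Theta}}

\title{The distance to the gold standard kernel in circular density and density derivative estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing selectors for circular data are compared with a gold standard, the choice that minimizes the integrated squared error for the observed sample. We determine how closely the gold standard can be approached when the choice extends to all symmetric non-negative kernels. The target is the $r$-th derivative of a density in a Sobolev ball of order $r+2$ and known radius. The minimax expected excess error has exact order $n^{-17/(8r+19)}(\log n)^{(2r+9)/(8r+19)}$ for $r\le3$, and $(n^{-1}\log n\log\log n)^{2/(r+2)}$ for $r\ge5$. For $r=4$, where the regime changes, it is $n^{-1/3}$ up to logarithmic factors. The lower bounds hold for every estimator. The upper bounds are attained by a plug-in kernel, which is not computationally efficient. Along an explicit sequence of densities, this kernel improves by a power of $n$ on every symmetric unimodal kernel, however the latter is tuned.
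\end{abstract}

\section{Introduction}

Kernel estimators of a circular density (Hall et al., 1987) and of its derivatives (Di Marzio et al., 2011) require two choices, a family of kernels and a smoothing parameter. Ameijeiras-Alonso (2024) studies both. He derives circular versions of the plug-in rules of Sheather and Jones (1991), and compares symmetric unimodal kernels through their asymptotic error, which for the density leads to the wrapped Epanechnikov kernel. In his simulations, the selectors are measured against a \emph{gold standard}, the smoothing parameter with the smallest integrated squared error (ISE) for each sample.

The furthest this approach can be taken, while keeping the kernel a symmetric density, is the kernel with the smallest ISE among all symmetric densities. On the circle, this is a more demanding benchmark. Suppose that the density is $k$-fold rotationally symmetric, as are, exactly or nearly, several models in that simulation study. Averaging a kernel over the $k$ rotations keeps its bias and removes its variance at all frequencies not divisible by $k$. Good kernels may therefore have many modes, located at approximate periods of the unknown density. The goal of this paper is to find how much of this gain can be obtained from the data.

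For a fixed kernel on the line, the limits of bandwidth selection are well understood (Stone, 1984; Hall and Marron, 1991; Hall and Johnstone, 1992). For circular data, Tenreiro (2022) analyses a Fourier-based plug-in selector, and Tsuruta (2026) studies flat-top kernels, which take negative values. The work closest to ours selects the kernel itself. Lerasle et al.\ (2016) treat finite collections. Dalelane (2005) and Rigollet (2006) compete with the best kernel whose Fourier transform is monotone, in the line of Kneip (1994). For densities with two derivatives, the inequality of Dalelane (2005) gives an excess risk $O(n^{-9/10}\log^{5/2}n)$. These results use either finiteness or an ordering of the frequencies, and the class of non-negative kernels has neither.

We obtain matching upper and lower bounds for this class over Sobolev balls of order $r+2$, for every derivative order $r\neq4$. For $r=4$ the bounds match up to a logarithmic factor. For the density itself the order is $n^{-17/19}(\log n)^{9/19}$. This is negligible compared with the usual risk $n^{-4/5}$, but it rules out an analogue of Dalelane's bound. The form of the answer changes at $r=4$. Below that order, our least favourable densities hide many weak approximate periods. Above it, they hide about $\log\log n$ isolated frequencies.

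Section~\ref{s:def} defines the estimator and the benchmark. Section~\ref{s:res} states the bounds. Section~\ref{s:uni} quantifies what is lost by using unimodal kernels. The plug-in kernel is described in Section~\ref{s:alg}, and Section~\ref{s:end} lists what remains open. The proofs, with the sources of the techniques they use, are in Appendices~\ref{a:low}--\ref{a:uni}.

\section{Circular kernel estimation and the gold standard}\label{s:def}

Let $\bT=(\Theta_1,\dots,\Theta_n)$ be independent angles with density $f$, and fix an integer $r\ge0$. For a symmetric kernel $K$, the estimator of $f^{(r)}$ and its errors are
\[
\hat f^{(r)}_K(\theta)=\frac1n\sum_{i=1}^nK^{(r)}(\theta-\Theta_i),\qquad
\ISE(K)=\int_{-\pi}^{\pi}\big(\hat f^{(r)}_K-f^{(r)}\big)^2,\qquad \MISE(K)=\E\,\ISE(K).
\]
The smoothing parameter is part of $K$. We work under two assumptions.
\begin{enumerate}[label=(A\arabic*)]
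\item The density belongs to the periodic Sobolev ball $\F=\{f:\int_{-\pi}^\pi(f^{(r+2)})^2\le L\}$, where $L>0$ is fixed.
\item The kernel belongs to the set $\K$ of circular densities that are symmetric about zero and have a square-integrable weak derivative of order $r$.
\end{enumerate}
The gold standard error is $\ISE_{\rm GS}=\inf_{K\in\K}\ISE(K)$. The kernel in this infimum may depend on both $f$ and the sample.

For $j\ge1$, write
\[
\alpha_j=\int_{-\pi}^{\pi}K(\theta)\cos(j\theta)\,d\theta,\qquad c_j=\E e^{-\mathrm{i}j\Theta_1},\qquad
\hat c_j=\frac1n\sum_{i=1}^ne^{-\mathrm{i}j\Theta_i},\qquad a_j=|c_j|^2 .
\]
Sums over $j$ run over positive integers. Assumption (A1) reads $\sum_jj^{2r+4}a_j\le\pi L$, and Parseval's identity gives
\begin{equation}\label{e:ise}
\pi\,\ISE(K)=\sum_jj^{2r}|\alpha_j\hat c_j-c_j|^2,\qquad
\pi\,\MISE(K)\le\sum_jj^{2r}\Big\{(1-\alpha_j)^2a_j+\frac{\alpha_j^2}n\Big\}.
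\end{equation}
Throughout, $c$ and $C$ are positive constants depending only on $r$ and $L$, and $n$ is larger than such a constant. The notation $\asymp$ means that a ratio lies between two such constants.

\section{Asymptotic results}\label{s:res}

Define
\[
\rho_{\rm D}=n^{-17/(8r+19)}(\log n)^{(2r+9)/(8r+19)},\qquad
\rho_{\rm S}=\Big(\frac{\log n\,\log\log n}{n}\Big)^{2/(r+2)} .
\]
For large $n$, the first is the larger if $r\le3$, and the second if $r\ge4$. Our first result applies to all estimators, of kernel type or not. It uses the MISE benchmark, which is easier to match because $\E\,\ISE_{\rm GS}\le\inf_K\MISE(K)$.

\begin{theorem}\label{t:low}
For every $r\ge0$, every $L>0$ and all large $n$, any estimator $\hat d$ of $f^{(r)}$ satisfies
\[
\sup_{f\in\F}\Big\{\E\int_{-\pi}^{\pi}\big(\hat d-f^{(r)}\big)^2-\inf_{K\in\K}\MISE(K)\Big\}\ \ge\ c\max(\rho_{\rm D},\rho_{\rm S}).
\]
\end{theorem}

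The densities used in the proof (Appendix~\ref{a:low}) are positive trigonometric polynomials. They depend on $n$ and converge to the uniform density. For the upper bound, let
\begin{equation}\label{e:rho}
\rho=\rho_{\rm D}\ \text{ if } r\le3,\qquad \rho=n^{-1/3}\log n\ \text{ if } r=4,\qquad \rho=\rho_{\rm S}\ \text{ if } r\ge5 .
\end{equation}

\begin{theorem}\label{t:up}
For every $r\ge0$, every $L>0$ and all large $n$, the kernel $\hat K\in\K$ of Algorithm~\ref{alg}, which depends only on the sample, $r$ and $L$, satisfies
\[
\sup_{f\in\F}\mathbb P\big\{\ISE(\hat K)-\ISE_{\rm GS}>C\rho\big\}\le Cn^{-3},\qquad
\sup_{f\in\F}\E\big[\ISE(\hat K)-\ISE_{\rm GS}\big]\le C\rho .
\]
\end{theorem}

The proof is in Appendix~\ref{a:up}. Together, the two theorems give the distance to the gold standard.

\begin{corollary}
Under (A1) and (A2), let $\Delta_n=\inf_{\tilde K}\sup_{f\in\F}\E[\ISE(\tilde K)-\ISE_{\rm GS}]$, where the infimum is over all data-based kernels in $\K$. Then $\Delta_n\asymp\rho_{\rm D}$ for $r\le3$ and $\Delta_n\asymp\rho_{\rm S}$ for $r\ge5$. For $r=4$,
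\[
c\,(\log n\,\log\log n)^{1/3}\le n^{1/3}\Delta_n\le C\log n .
\]
The same bounds hold if arbitrary estimators are allowed, or if $\ISE_{\rm GS}$ is replaced by $\inf_{K\in\K}\MISE(K)$.
\end{corollary}

In all cases, $\rho$ is smaller by a power of $n$ than the order $n^{-4/(2r+5)}$ of the minimal asymptotic MISE in Corollary~1 of Ameijeiras-Alonso (2024).

\begin{remark}
A heuristic count explains the value $r=4$. By (A1), an error of $\tau=\rho M^4$ in the kernel coefficients near frequency $M$ changes the squared bias by $O(\rho)$. A probability kernel can be described to that accuracy with about $\tau^{-2}$ parameters, and each estimated parameter costs $M^{2r}/n$. The total is proportional to $M^{2r-8}$, which decreases with $M$ if $r<4$ and increases if $r>4$.
\end{remark}

\section{The kernel choice}\label{s:uni}

Let $\mathcal U\subset\K$ consist of the kernels that are non-increasing on $[0,\pi]$. It contains the von Mises, wrapped normal and wrapped Cauchy densities. It also contains the wrapped Epanechnikov and related polynomial kernels, when they are smooth enough for (A2) and their support has length at most $2\pi$. The next result, proved in Appendix~\ref{a:uni}, shows that no selector within $\mathcal U$ satisfies Theorem~\ref{t:up}.

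\begin{proposition}\label{p:uni}
Let $k=\lceil n^{1/(2r+5)}\rceil$ and $f(\theta)=(2\pi)^{-1}\{1+2\sqrt{\pi L}\,k^{-r-2}\cos(k\theta)\}$. For large $n$, $f\in\F$ and
\[
\E\inf_{K\in\mathcal U}\ISE(K)\ge c\,n^{-4/(2r+5)},\qquad
\inf_{K\in\K}\MISE(K)\le C\,n^{-4/(2r+5)-4/(2r+5)^2}.
\]
\end{proposition}

Thus, every rule that returns a kernel in $\mathcal U$ has worst-case distance at least $cn^{-4/(2r+5)}$ from the gold standard. By Theorem~\ref{t:up}, along these densities $\hat K$ improves on all such rules by a power of $n$. For $r=0$, its risk is $O(n^{-17/19}(\log n)^{9/19})$, while theirs is at least $cn^{-4/5}$.

\section{The plug-in kernel}\label{s:alg}

We replace the unknown cross term of the ISE by a pilot estimate of $(a_j)$. Let $N$ be the smallest power of two that is at least $(n^4/\log n)^{1/(8r+19)}$, so that
\begin{equation}\label{e:N}
n^{-1}N^{2r}\sqrt{N\log n}\ \asymp\ N^{-4}(N^{-1}\log n)^{1/4}\ \asymp\ \rho_{\rm D}\le\rho .
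\end{equation}
For a power of two $M$, put $I_M=\{M+1,\dots,2M\}$ and $\tau_M=\rho M^4$. Let $\M$ be the set of powers of two $M\ge N$ with $\tau_M\le1$, and let $N_1=2\max\M$. From \eqref{e:rho}, the set $\M$ is non-empty and
\begin{equation}\label{e:N1}
N_1^{-4}\le\rho,\qquad 2N_1\le n^{1/4},\qquad N_1^{2r+4}\le Cn .
\end{equation}

Call $\delta=(\delta_j)$ a \emph{kernel difference} if it is the difference of the coefficient sequences of two members of $\K$. Above frequency $N$, the pilot is tested against finite sets that approximate kernel differences. These sets are constructed in Appendix~\ref{a:aux}.

\begin{lemma}\label{l:code}
There are finite sets $\Gamma_M\subset[-2,2]^{I_M}$ and numbers $v_M\ge0$, for $M\in\M$, depending only on $n$ and $r$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The numbers $t_M=\log|\Gamma_M|+4\tau_M^{-2}\log n$ satisfy $t_M\le\sqrt n$ and
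$\sum_{M\in\M}M^{2r}(t_M+Mv_M)\le Cn\rho$.
\item Let $\delta$ be a kernel difference. If $r\ge4$, assume also that
\begin{equation}\label{e:D}
\sum_{M/2<j\le4M}\delta_j^2\le\tau_M^{-r/2}\log^5n .
\end{equation}
Then there is a random element $\gamma$ of $\Gamma_M$, with expectation denoted by $\E_\gamma$, such that
$|\E_\gamma\gamma_j-\delta_j|\le2\tau_M$ and $\E_\gamma\gamma_j^2\le2\delta_j^2+v_M$ for all $j\in I_M$.
\end{enumerate}
\end{lemma}

The constant $C_0=C_0(r,L)$ below is fixed in Appendix~\ref{a:up}.

\begin{algorithm}\label{alg}
Plug-in selector of the kernel.
\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item Compute $u_j=|\hat c_j|^2-1/n$. Set $\tilde a_j=u_j$ for $j\le N$, and $\tilde a_j=0$ for $j>N_1$.
\item Choose the remaining $\tilde a_j$ to minimize $\sum_{N<j\le N_1}j^{2r+4}|\tilde a_j|$ subject to, for all $M\in\M$ and $\gamma\in\Gamma_M$,
\begin{equation}\label{e:lp}
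\Big|\sum_{j\in I_M}j^{2r}\gamma_j(\tilde a_j-u_j)\Big|\le
C_0M^{2r}\bigg\{\Big(\frac{t_M}n\sum_{j\in I_M}\gamma_j^2|\hat c_j|^2\Big)^{1/2}+\frac{t_M}n\bigg\}.
\end{equation}
\item Let $\hat K$ minimize over $\K$, to within $1/n$, the convex criterion
\[
\hat\ell(\alpha)=\sum_jj^{2r}\big(\alpha_j^2|\hat c_j|^2-2\alpha_j\tilde a_j\big).
\]
\end{enumerate}
\end{algorithm}

Step 2 is a linear programme in the style of the Dantzig selector (Cand\`es and Tao, 2007). It is always feasible, as $\tilde a_j=u_j$ satisfies \eqref{e:lp}. To make $\hat K$ measurable, take the solution of least Euclidean norm in Step 2. In Step 3, take the first suitable element of a fixed countable subset of $\K$ that is dense in the Sobolev norm of order $r$.

\section{Concluding remarks}\label{s:end}

Over the ball (A1), the whole kernel can be chosen from the data at a cost of smaller order than $n^{-4/(2r+5)}$, and we have found the exact order of that cost for $r\ne4$. The logarithmic factor at $r=4$ is not determined. The bounds concern the worst case over $\F$, and the cost at a fixed density may be smaller. Finally, Algorithm~\ref{alg} uses the radius $L$, and our bound on its number of constraints grows faster than any power of $n$. It shows what is attainable and is not proposed as a practical replacement for the existing plug-in rules. We do not know whether the same orders can be reached in polynomial time.

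\appendix

\section{Lower bounds}\label{a:low}

To prove Theorem~\ref{t:low}, we place a prior on $\F$ and compare the Bayes risk with the prior mean of the MISE of a kernel that depends on $f$. Both priors involve a vector $V$ of $m$ independent coordinates, uniform on disjoint sets of size $q$. Let $p_k$ be the posterior probability that the point $k$ is one of the coordinates, and let $I$ be the mutual information between $V$ and $\bT$. Then
\begin{equation}\label{e:fano}
\E\sum_kp_k^2\le\frac{I+m\log2}{\log q}.
\end{equation}
Indeed, within the $l$-th set, $\sum p_k^2\le\max p_k$. By Fano's inequality, the mean of this maximum is at most $(I_l+\log2)/\log q$, where $I_l$ is the information about the $l$-th coordinate. By independence, $\sum_lI_l\le I$. We also use that $I\le\max_V\mathrm{KL}(P_V,P_0)$, where $P_V$ is the law of $\bT$ given $V$ and $P_0$ is the uniform law.

\subsection{The order $\rho_{\rm S}$}

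Let $m=\lfloor\log\log n\rfloor$, $M=\lfloor\rho_{\rm S}^{-1/4}\rfloor$, $q=\lfloor M/3^m\rfloor$ and $\lambda=\kappa\log n$, with $\kappa>0$ small. Draw $j_l$ uniformly from $q$ fixed integers in $(M,2M]$ that are congruent to $3^{l-1}$ modulo $3^m$. Define a density and a Riesz product by
\[
f(\theta)=\frac1{2\pi}\Big\{1+2\sqrt{\lambda/n}\sum_{l=1}^m\cos(j_l\theta)\Big\},\qquad
K(\theta)=\frac1{2\pi}\prod_{l=1}^m\{1+\cos(j_l\theta)\}.
\]
For large $n$, $f$ is positive and $\sum_jj^{2r+4}a_j\le2^{2r+4}\kappa$, so $f\in\F$ if $\kappa$ is small. The $3^m$ sums $\sum_l e_lj_l$, with $e_l\in\{0,\pm1\}$, are distinct modulo $3^m$. Hence $K\in\K$, its degree is at most $2mM$, $\alpha_{j_l}=1/2$ and $\sum_j\alpha_j^2\le(3/2)^m$. By \eqref{e:ise},
\[
\pi\,\MISE(K)\le\frac{\lambda}{4n}\sum_lj_l^{2r}+\frac{(2mM)^{2r}(3/2)^m}{n}.
\]
The posterior mean of $c_j$ is $p_j\sqrt{\lambda/n}$. So $\pi$ times the Bayes risk is $(\lambda/n)\,\E\{\sum_lj_l^{2r}-\sum_jj^{2r}p_j^2\}$. The $\chi^2$ divergence of one observation from the uniform law is $2m\lambda/n$, whence $I\le2m\lambda$. By \eqref{e:fano}, $\pi$ times the mean excess risk is at least
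\[
\frac{m\lambda M^{2r}}n\Big\{\frac34-4^r\,\frac{2\lambda+\log2}{\log q}-\frac{(2m)^{2r}(3/2)^m}{m\lambda}\Big\}.
\]
Here $\log q\sim\log n/(2r+4)$ and $(3/2)^m\le\sqrt{\log n}$. For small $\kappa$, the term in braces eventually exceeds $1/2$. The factor in front is asymptotic to $\kappa\rho_{\rm S}$.

\subsection{The order $\rho_{\rm D}$}

\paragraph{The hidden periods.}
Put $N_0=(n^4/\log n)^{1/(8r+19)}$, $q=\lfloor\sqrt{N_0\log n}\rfloor$ and $m=\lfloor\sqrt{N_0/\log n}\rfloor$. In this subsection only, $N=mq\sim N_0$. Let $x_k=\pi(k-1/2)/N$, for $1\le k\le N$. The vectors $(\cos jx_k)_k$, $0\le j<N$, are orthogonal, with squared norm $N/2$ when $j\ge1$. Thus, for all real $b_k$,
\begin{equation}\label{e:dct}
\sum_{j<N}\Big(\sum_kb_k\cos jx_k\Big)^2\le\frac N2\sum_kb_k^2 .
\end{equation}
Divide the $x_k$ into $m$ sets of size $q$, draw $V_l$ uniformly from the $l$-th set, and let $Z_j=m^{-1/2}\sum_l\cos(jV_l)$, for $1\le j<N$. Then $\E Z_j=0$ and $\E Z_j^2=\frac12-m^{-1}\sum_l(\E\cos jV_l)^2$. By \eqref{e:dct},
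\begin{equation}\label{e:Z}
\sum_{j<N}Z_j^2\le\frac N2,\qquad \sum_{j<N}\Big|\E Z_j^2-\frac12\Big|\le\frac N{2q}.
\end{equation}
Hoeffding's inequality bounds each tail of $Z_j$ at $t$ by $e^{-t^2/2}$. So $\E Z_j^4$ is bounded by an absolute constant, and $\E(A+Z_j)_-^2\le2e^{-A^2/2}$ for $A>0$.

\paragraph{The kernel and the density.}
We will fix a large constant $A$, and then a small $\kappa$ with $\kappa(A+1)\le\min(1,L)$. Put $\varepsilon=\kappa/\sqrt m$. Let $F$ be the Fej\'er density, with coefficients $\phi_j=(1-j/N)_+$, and let
\[
K(\theta)=\frac{1-\varepsilon A-\kappa}{2\pi}+\varepsilon AF(\theta)+\frac{\kappa}{2m}\sum_{l=1}^m\{F(\theta-V_l)+F(\theta+V_l)\}.
\]
Then $K\in\K$, and $\alpha_j=\varepsilon\phi_j(A+Z_j)$ for $j<N$. Set $\lambda_j=(\alpha_j)_+\le1$. By \eqref{e:Z},
\begin{equation}\label{e:lam}
\sum_j\lambda_j\le\varepsilon(A+1)N,\qquad\sum_j\lambda_j^2\le\varepsilon^2(A+1)^2N=\kappa^2(A+1)^2q .
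\end{equation}
Let $e_\iota$ run over the functions $\sqrt2\cos j\theta$ and $\sqrt2\sin j\theta$, $1\le j<N$. They are orthonormal for $d\theta/(2\pi)$. A quantity defined for frequencies takes, at the index $\iota$, its value at the frequency of $e_\iota$. With independent uniform signs $\omega_\iota$, independent of $V$, define
\[
f=\frac{1+g}{2\pi},\qquad g=n^{-1/2}\sum_\iota\vartheta_\iota e_\iota,\qquad\vartheta_\iota=\omega_\iota\sqrt{\lambda_\iota}.
\]
Any subsum of $g$ is bounded by $s=3N/\sqrt n$, which tends to zero. Also $a_j=\lambda_j/n$, so
$\sum_jj^{2r+4}a_j\le\varepsilon(A+1)N^{2r+5}/n\to\kappa(A+1)$. Therefore $f\in\F$ for large $n$.

Let $w_j=(j/N)^{2r}$ and $b=\int_0^1t^{2r}(1-t)^2dt$, so that $\sum_jw_j\phi_j^2\sim bN$. We have
$(1-\alpha_j)^2\lambda_j+\alpha_j^2\le\lambda_j-\alpha_j^2+2(\alpha_j)_-^2+|\alpha_j|^3$.
Since $\varepsilon\to0$, it follows from \eqref{e:ise} and \eqref{e:Z} that the prior mean of $\pi\,\MISE(K)$ is at most
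\begin{equation}\label{e:orc}
\frac{N^{2r}}n\Big[\sum_jw_j\E\lambda_j-N\varepsilon^2\big\{b(A^2+\tfrac12)-4e^{-A^2/2}-o(1)\big\}\Big].
\end{equation}
On the other hand, $\pi$ times the Bayes risk equals
\begin{equation}\label{e:bay}
\frac{N^{2r}}n\Big[\sum_jw_j\E\lambda_j-G\Big],\qquad G=\frac12\sum_\iota w_\iota\,\E\big\{\E(\vartheta_\iota\mid\bT)^2\big\}.
\end{equation}
It remains to bound $G$.

\paragraph{The sample says little about the periods.}
We use the usual second moment computation for random signs (Ingster and Suslina, 2003). With $\omega'$ an independent copy of $\omega$,
\[
1+\chi^2(P_V,P_0)=\E_{\omega,\omega'}\Big(1+\frac1n\sum_\iota\lambda_\iota\omega_\iota\omega'_\iota\Big)^n\le\prod_\iota\cosh\lambda_\iota\le\exp\sum_j\lambda_j^2 .
\]
As $\mathrm{KL}\le\log(1+\chi^2)$, \eqref{e:lam} gives $I\le\kappa^2(A+1)^2q$. Moreover, $q/(m\log q)\to(8r+19)/2$. Applying \eqref{e:dct} to the posterior probabilities, and then \eqref{e:fano},
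\[
\frac1N\sum_{j<N}\E\{\E(Z_j\mid\bT)^2\}\le\frac1{2m}\,\E\sum_kp_k^2\le(2r+5)\kappa^2(A+1)^2+o(1).
\]
Choose $\kappa$ so that, in addition, $(2r+5)\kappa^2(A+1)^2\le e^{-A^2/2}$. Let $\zeta_j=\E\{\max(Z_j,-A)\mid\bT\}$. Since $\max(Z_j,-A)=Z_j+(A+Z_j)_-$, we have, for large $n$,
\begin{equation}\label{e:zeta}
\E(\lambda_j\mid\bT)=\varepsilon\phi_j(A+\zeta_j),\qquad\frac1N\sum_{j<N}\E\zeta_j^2\le6e^{-A^2/2},\qquad\E\zeta_j^4\le\E Z_j^4 .
\end{equation}

\paragraph{The posterior means.}
Fix $\iota$. Put $t=\sqrt{\lambda_\iota/n}\le s$, $g_0=g-\omega_\iota te_\iota$ and $Y_\iota=n^{-1/2}\sum_ie_\iota(\Theta_i)$. Given $\bT$, $V$ and the other signs, the mean of $\omega_\iota$ is $\tanh\Lambda$, where
\[
\Lambda=\sum_i\operatorname{artanh}\frac{te_\iota(\Theta_i)}{1+g_0(\Theta_i)}=\sqrt{\lambda_\iota}\,Y_\iota+\sum_i\xi(\Theta_i),\qquad
\xi=-\frac{te_\iota g_0}{1+g_0}+O(t^3).
\]
Here $|\xi|\le Cts$. Because $e_\iota$ and $g_0$ are orthogonal, $|\int\xi f|\le Ct^2s$. Hence $R_\iota=\sqrt{\lambda_\iota}\,|\sum_i\xi(\Theta_i)|$ satisfies
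\[
\E R_\iota^2\le C\,\E\{\lambda_\iota(nt^2s^2+n^2t^4s^2)\}\le Cs^2\,\E\lambda_\iota^2 ,
\]
and $\sum_\iota\E R_\iota^2=o(N\varepsilon^2)$ by \eqref{e:lam}. From $|\tanh\Lambda|\le|\Lambda|$ and \eqref{e:zeta},
\begin{equation}\label{e:post}
|\E(\vartheta_\iota\mid\bT)|\le\varepsilon A\phi_\iota|Y_\iota|+\varepsilon|Y_\iota\zeta_\iota|+\E(R_\iota\mid\bT).
\end{equation}
Given $f$, the variable $Y_\iota$ is a normalized sum of bounded independent terms, with mean $\vartheta_\iota\in[-1,1]$ and variance at most $1+s$. So $\E Y_\iota^2\le1+s+\varepsilon(A+1)=1+o(1)$, and $\E Y_\iota^8$ is bounded by an absolute constant. By H\"older's inequality,
$\E Y_\iota^2\zeta_\iota^2\le(\E\zeta_\iota^2)^{1/2}(\E Y_\iota^8)^{1/4}(\E\zeta_\iota^4)^{1/4}$.
Minkowski's inequality in \eqref{e:post}, together with \eqref{e:zeta}, now gives
\[
G\le N\varepsilon^2\big\{A\sqrt b+C'e^{-A^2/8}+o(1)\big\}^2,
\]
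with $C'$ absolute. For $A$ large enough, depending only on $r$, and for large $n$, \eqref{e:bay} therefore exceeds \eqref{e:orc} by at least
$(b/4)N^{2r+1}\varepsilon^2/n=(b/4)\kappa^2N^{2r}q/n\asymp\rho_{\rm D}$. This completes the proof of Theorem~\ref{t:low}. \qed

\section{Properties of non-negative kernels}\label{a:aux}

The first lemma uses the perceptron argument for covering numbers of Zhang (2002). It is close to the treatment by Lee (2017) of the lemma of Chang (2002) on large Fourier coefficients.

\begin{lemma}\label{l:net}
Let $M\le n$ be a power of two, $D\ge e^2$ and $0<\tau\le1$. There is a set $\mathcal N\subset\mathbb R^{I_M}$, with $\log|\mathcal N|\le C\tau^{-2}\log D\log n$, such that every kernel difference with $\sum_{M/2<j\le4M}\delta_j^2\le D$ satisfies $\max_{j\in I_M}|\delta_j-\tilde\delta_j|\le\tau$ for some $\tilde\delta\in\mathcal N$.
\end{lemma}

\begin{proof}
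Norms and inner products are taken for $dx/(2\pi)$. A difference of two de la Vall\'ee Poussin kernels has $L^1$ norm at most $6$, and coefficients $\chi_j\in[0,1]$ that equal one on $I_M$ and vanish outside $(M/2,4M)$. Thus $g(x)=2\sum_j\chi_j\delta_j\cos jx$ has $\|g\|_1\le12$ and $\|g\|_2^2\le2D$. Let $p=\log D$, with conjugate exponent $p'$. By H\"older's inequality, $\|g\|_{p'}\le\|g\|_1^{1-2/p}\|g\|_2^{2/p}\le C$.

The functional $\Phi(h)=\|h\|_p^2/2$ satisfies $\Phi(h+v)\le\Phi(h)+\langle\nabla\Phi(h),v\rangle+(p-1)\|v\|_p^2/2$. This is the uniform smoothness of $L^p$ for $p\ge2$ (Ball et al., 1994). Start with $h=0$. Whenever $|\langle g-\nabla\Phi(h),\cos(j\,\cdot)\rangle|>\tau$ for some $j\in I_M$, add $\pm(\tau/p)\cos(j\,\cdot)$ to $h$, with the sign of that inner product. Each step lowers $\Phi(h)-\langle g,h\rangle$ by at least $\tau^2/(2p)$. This quantity starts at zero and is at least $-\|g\|_{p'}^2/2$, so there are at most $T=Cp/\tau^2$ steps. At the end, $\tilde\delta_j=\langle\nabla\Phi(h),\cos(j\,\cdot)\rangle$ is within $\tau$ of $\delta_j$ on $I_M$. There are at most $(2M+1)^T$ possible final functions $h$.
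\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:code}]
Write $\tau=\tau_M$. By \eqref{e:N}, $\tau^{-2}\le C\sqrt N$. In both cases below we construct a vector $\tilde\delta$ and set $\gamma_j=\operatorname{sign}(\tilde\delta_j)(|\tilde\delta_j|-\tau)_+$. The set $\Gamma_M$ consists of all vectors $\gamma$ that can arise.

\emph{Case $r\ge4$.} Take $\tilde\delta$ from Lemma~\ref{l:net}, with $D=\tau^{-r/2}\log^5n$. Then $|\gamma_j|\le|\delta_j|$ and $|\gamma_j-\delta_j|\le2\tau$, so (ii) holds with $v_M=0$. Also $t_M\le C\tau^{-2}\{\log\log n+\log(1/\tau)\}\log n\le\sqrt n$. Since $M^{2r}=(\tau_M/\rho)^{r/2}$,
\[
\sum_{M\in\M}M^{2r}t_M\le C\rho^{-r/2}\log n\sum_{M\in\M}\tau_M^{(r-4)/2}\{\log\log n+\log(1/\tau_M)\}.
\]
The $\tau_M$ form a geometric progression in $[1/n,1]$. The last sum is therefore $O(\log\log n)$ if $r\ge5$, and $O(\log^2n)$ if $r=4$. By \eqref{e:rho}, the bound is $Cn\rho$ in both situations.

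\emph{Case $r\le3$.} We use Maurey's sampling method (Pisier, 1981). Let $\delta$ come from the kernels $K$ and $K'$. Draw $m=\lceil(M/N)\tau^{-2}\rceil$ independent pairs $(T_l,T_l')$, with $T_l\sim K$ and $T_l'\sim K'$, and put $\bar\delta_j=m^{-1}\sum_l(\cos jT_l-\cos jT_l')$. Define $\tilde\delta_j$ in the same way, after rounding each point to the nearest multiple of $2\pi/n$. Then $|\Gamma_M|\le n^{2m}$ and $|\tilde\delta_j-\bar\delta_j|\le2\pi j/n\le\tau/2$. As $\bar\delta_j$ has mean $\delta_j$, we get $|\E_\gamma\gamma_j-\delta_j|\le2\tau$.

Next, $|\gamma_j|\le|\delta_j|+(|\bar\delta_j-\delta_j|-\tau/2)_+$, and Hoeffding's inequality gives $\mathbb P(|\bar\delta_j-\delta_j|>t)\le2e^{-mt^2/8}$. Integrating this tail,
$\E_\gamma\gamma_j^2\le2\delta_j^2+32m^{-1}e^{-m\tau^2/32}$. So (ii) holds with $v_M=32\tau_M^2e^{-M/(32N)}$.

For $M=2^lN$ we have $\tau_M=2^{4l}\tau_N$ and $t_M\le C2^{-7l}\tau_N^{-2}\log n\le\sqrt n$. By \eqref{e:N}, $\tau_N^{-2}\log n\asymp N\tau_N^2\asymp\sqrt{N\log n}$. Since $2r<7$,
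\[
\sum_{M\in\M}M^{2r}(t_M+Mv_M)\le CN^{2r}\sqrt{N\log n}\,\sum_{l\ge0}\big\{2^{(2r-7)l}+2^{(2r+9)l}e^{-2^l/32}\big\}\le Cn\rho .\qedhere
\]
\end{proof}

The next lemma is needed at low frequencies. It is a circular form of the bounds on the importance of generators used to sparsify Cayley graphs, and the pigeonhole idea comes from that literature (Hsieh et al., 2025).

\begin{lemma}\label{l:sens}
For $K\in\K$, let $S_K(x)=\max_{j\le n}W_j(x)$, where $W_j(x)=(1-\cos jx)/(1-\alpha_j+1/n)$. Then $\int_{-\pi}^{\pi} S_KK\le C\log^3n$.
\end{lemma}

\begin{proof}
Each $\sqrt{W_j}$ is a multiple of $|\sin(jx/2)|$, so it is even and subadditive. Moreover, $\int W_jK\le1$, $W_j\le2n$, and $W_j(x)\le1$ for $|x|\le n^{-3/2}$.

Fix $t\ge4$, and suppose that $\{S_K>t\}$ has probability $q>0$ under $K$. Draw $X_1,\dots,X_{2m}$ independently from $K$ conditioned on this set, where $m=\lceil\log_2(2\pi n^{3/2})\rceil$. Call a point \emph{redundant} if, on the circle, it is within $n^{-3/2}$ of a combination of the other points with coefficients in $\{0,\pm1\}$. Any $m$ of the points include a redundant one, because two of their $2^m$ subset sums are within $n^{-3/2}$ of each other. So more than half of the points are redundant. By symmetry, $X_1$ is redundant with probability at least $1/2$.

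Let $j$, a function of $X_1$, attain the maximum in $S_K(X_1)$. If $X_1$ is redundant, then $\sqrt t-1\le\sum_{l\ge2}\sqrt{W_j(X_l)}$. Given $X_1$, each summand has mean at most $q^{-1/2}$. Therefore $(\sqrt t-1)/2\le2mq^{-1/2}$, which gives $q\le64m^2/t$. Integrating over $t\le2n$ proves the lemma.
\end{proof}

\section{Upper bound for the plug-in kernel}\label{a:up}

Fix $f\in\F$. By (A1), $\sum_j|c_j|\le C$ and $\|f\|_\infty\le C$. Put
\[
z_j=\hat c_j-c_j,\qquad y_j=\operatorname{Re}(\bar c_jz_j),\qquad\eta_j=|z_j|^2-1/n,
\]
so that $u_j=a_j+2y_j+\eta_j$.

\subsection{Concentration}

We use the inequality of Gin\'e et al.\ (2000), in the following form (see Lerasle et al., 2016, Proposition 2.2). Let $H$ be bounded and symmetric, with $\E H(x,\Theta_1)=0$ for all $x$. Let $\sigma^2=\sup_x\E H(x,\Theta_1)^2$, and let $\|H\|_{\rm op}$ be the norm of the integral operator with kernel $H$ on $L^2(f)$. For $t>0$, with probability at least $1-6e^{-t}$,
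\begin{equation}\label{e:glz}
\Big|\sum_{i\ne l}H(\Theta_i,\Theta_l)\Big|\le C\big(n\sigma\sqrt t+n\|H\|_{\rm op}t+\sqrt n\,\sigma t^{3/2}+\|H\|_\infty t^2\big).
\end{equation}

\begin{lemma}\label{l:conc}
Let $\gamma$ be a fixed real sequence that vanishes for $j>n^{1/4}$, with $|\gamma_j|\le2$, and let $1\le t\le\sqrt n$. With probability at least $1-Ce^{-t}$,
\begin{gather}
\Big|\sum_j\gamma_jy_j\Big|\le C\Big(\frac tn\sum_j\gamma_j^2a_j\Big)^{1/2}+\frac{Ct}n,\qquad
\Big|\sum_j\gamma_j\eta_j\Big|\le\frac Cn\Big(t\sum_j\gamma_j^2\Big)^{1/2}+\frac{Ct}n,\label{e:c1}\\
\sum_j\gamma_j^2\Big(a_j+\frac1n\Big)\le2\sum_j\gamma_j^2|\hat c_j|^2+\frac{Ct}n,\qquad
\Big|\sum_j\gamma_j(u_j-a_j)\Big|\le C\Big(\frac tn\sum_j\gamma_j^2|\hat c_j|^2\Big)^{1/2}+\frac{Ct}n.\label{e:c2}
\end{gather}
\end{lemma}

\begin{proof}
The first sum is the centred sample mean of $\operatorname{Re}\sum_j\gamma_j\bar c_je^{-\mathrm{i}j\theta}$. This function is bounded by $C$ and has variance at most $C\sum\gamma_j^2a_j$, so Bernstein's inequality applies.

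For the second, let $h_j(x)=e^{-\mathrm{i}jx}-c_j$ and $H(x,x')=\operatorname{Re}\sum_j\gamma_jh_j(x)\overline{h_j(x')}$. As $||h_j|^2-1|\le3|c_j|$,
\[
\sum_j\gamma_j\eta_j=n^{-2}\sum_{i\ne l}H(\Theta_i,\Theta_l)+O(1/n).
\]
Since $f$ is bounded, Parseval's identity and Bessel's inequality give $\sigma^2\le C\sum\gamma_j^2$ and $\|H\|_{\rm op}\le C$. Also $\|H\|_\infty\le Cn^{1/4}$. Now \eqref{e:glz} and $t\le\sqrt n$ complete the proof of \eqref{e:c1}.

Let $Q=\sum\gamma_j^2(a_j+1/n)$. Applying \eqref{e:c1} to $(\gamma_j^2/2)$ gives $Q-\sum\gamma_j^2|\hat c_j|^2\le C\sqrt{Qt/n}+Ct/n\le Q/2+Ct/n$. This is the first part of \eqref{e:c2}. The second follows from it and \eqref{e:c1}.
\end{proof}

Let $J=n^{1/(2r+5)}$. Note that $J^{-4}=J^{2r+1}/n$, that $J/N$ is at most a negative power of $n$, and that $\rho\log n\le J^{-4}$. We claim that, on an event $\Omega$ of probability at least $1-Cn^{-3}$, the following hold for all angles $x$ and all $M\in\M$.
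\begin{enumerate}[label=(G\arabic*)]
\item $|\sum_{j\le N}j^{2r}\cos(jx)\eta_j|\le Cn^{-1}N^{2r}\sqrt{N\log n}$.
\item $|\sum_{j\le N}j^{2r}(1-\cos jx)y_j|\le CN^r\{n^{-1}\log n\sum_{j\le N}j^{2r}(1-\cos jx)^2a_j\}^{1/2}+Cn^{-1}N^{2r}\log n$.
\item $|\sum_{j\in I_M}j^{2r}\cos(jx)y_j|\le C(n^{-1}M^{2r-4}\log n)^{1/2}+Cn^{-1}M^{2r}\log n$.
\item $\sum_{j\le J}|z_j|^2\le CJ/n$ and $\sum_{j\in I_M}|\hat c_j|^2\le CM/n$.
\item The constraints \eqref{e:lp} hold with $a_j$ in place of $\tilde a_j$.
\item Every kernel difference satisfies $\sum_{M/2<j\le4M}\delta_j^2\le Cn\sum_{M/2<j\le4M}\delta_j^2|\hat c_j|^2+C\log^3n$.
\end{enumerate}

All frequencies involved are at most $n^{1/4}$, by \eqref{e:N1}. For (G1)--(G3), divide the weights by $N^{2r}$ or $(2M)^{2r}$, and apply \eqref{e:c1} with $t=6\log n$ at $n^2$ equally spaced angles. Passing from $x$ to the nearest of these angles changes both sides of \eqref{e:c1} by $O(n^{-3/2})$, which is absorbed in $Ct/n$. For (G4), apply \eqref{e:c1} to indicator sequences, and use $\sum_{j>M}a_j\le CM^{-2r-4}\le CM/n$, valid since $M\ge J$. For (G5), apply \eqref{e:c2} to $((j/2M)^{2r}\gamma_j)$ with $t=t_M$, noting that $|\Gamma_M|e^{-t_M}\le n^{-4}$. This fixes $C_0$.

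Property (G6) is a restricted isometry bound (Rudelson and Vershynin, 2008). We prove it by level sets, in the manner of Haviv and Regev (2017). It suffices to treat each block $I\in\{I_{M/2},I_M,I_{2M}\}$. Let $s$ run over the powers of two in $[n^{-1/8},1]$. Lemma~\ref{l:net}, with $\tau=s/4$ and $D=16n$, covers all kernel differences. Consider the sets $E=\{j\in I:|\tilde\delta_j|>s/2\}$, for $\tilde\delta\in\mathcal N$. Apply \eqref{e:c2} to their indicators, with $t=\log|\mathcal N|+4\log n\le\sqrt n$. With the required probability, all these sets satisfy
\[
|E|\le2n\sum_{j\in E}|\hat c_j|^2+Cs^{-2}\log^2n .
\]
For each $\delta$ and $s$, one of them, $E_s$, satisfies $\{j\in I:|\delta_j|\ge s\}\subset E_s\subset\{j\in I:|\delta_j|>s/4\}$. The first inclusion gives $\sum_{j\in I}\delta_j^2\le4\sum_ss^2|E_s|+4$. The second gives $\sum_{s:\,j\in E_s}s^2\le C\delta_j^2$. Multiplying the last display by $s^2$ and summing over $s$ proves (G6).

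\subsection{Proof of Theorem~\ref{t:up}}

\paragraph{Localization.}
Work on $\Omega$, and identify kernels with their coefficients. Write $\ell(\alpha)=\pi\,\ISE(K)$ and $\hat V(\delta)=\sum_jj^{2r}\delta_j^2|\hat c_j|^2$. Let $\alpha^*$ minimize $\ell$ over $\K$ to within $1/n$, and let $\hat\alpha$ correspond to $\hat K$.

If $\ell(\hat\alpha)-\ell(\alpha^*)\le\rho\log n$, put $\alpha=\hat\alpha$. Otherwise, let $\alpha$ be a point of the segment between $\alpha^*$ and $\hat\alpha$ at which $\ell(\alpha)-\ell(\alpha^*)=\rho\log n$. Set $X=\ell(\alpha)-\ell(\alpha^*)$ and $\delta=\alpha-\alpha^*$. We will show that $X\le C\rho$. For large $n$, this excludes the second case and proves the probability bound.

Since $\K$ is convex,
$\ell(\alpha^*)-1/n\le\ell((\alpha+\alpha^*)/2)=\ell(\alpha^*)+X/2-\hat V(\delta)/4$. Hence
\begin{equation}\label{e:conv}
\hat V(\delta)\le2X+4/n\le3\rho\log n .
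\end{equation}
Convexity of $\hat\ell$ gives $\hat\ell(\alpha)\le\hat\ell(\alpha^*)+1/n$. As $\operatorname{Re}(\bar c_j\hat c_j)=a_j+y_j$, expanding $\ell-\hat\ell$ yields
\begin{equation}\label{e:basic}
X\le\frac1n+2\sum_jj^{2r}\delta_j(\tilde a_j-a_j-y_j).
\end{equation}
We bound this sum over three ranges.

\paragraph{Frequencies $j\le N$.}
Here $\tilde a_j-a_j-y_j=\eta_j+y_j$. Integrating (G1) against the two kernels and using \eqref{e:N} bounds the contribution of the $\eta_j$ by $C\rho$.

For the $y_j$ we first bound the bias. For $h\ge1$, the Jackson kernel of degree at most $h$ belongs to $\K$ and has second moment $O(h^{-2})$. Its $j$-th coefficient is therefore within $Cj^2/h^2$ of one. Taking $h=J$, (A1) and (G4) give $\ell(\alpha^*)\le CJ^{-4}$, and so $\ell(\alpha)\le CJ^{-4}$. Let $\beta$ be $\alpha$ or $\alpha^*$, with kernel $K$. Since $(1-\beta_j)c_j=\beta_jz_j-(\beta_j\hat c_j-c_j)$,
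\[
\sum_jj^{2r}(1-\beta_j)^2a_j\le2\ell(\beta)+2J^{2r}\sum_{j\le J}|z_j|^2+4\pi LJ^{-4}\le CJ^{-4}.
\]
As $1-\cos jx\le S_K(x)(1-\beta_j+1/n)$, it follows that $\sum_{j\le N}j^{2r}(1-\cos jx)^2a_j\le CS_K(x)^2J^{2r+1}/n$. Integrating (G2) against $K$ and using Lemma~\ref{l:sens},
\[
\Big|\sum_{j\le N}j^{2r}(1-\beta_j)y_j\Big|\le\frac{CN^{2r+1/2}}n\Big(\frac JN\Big)^{r+1/2}\log^{7/2}n+\frac{CN^{2r}\log n}n\le C\rho .
\]
Because $\delta_j=(1-\alpha^*_j)-(1-\alpha_j)$, this range contributes at most $C\rho$ to \eqref{e:basic}.

\paragraph{Frequencies $j>N_1$.}
Here $\tilde a_j-a_j-y_j=-\operatorname{Re}(\bar c_j\hat c_j)$. By the Cauchy--Schwarz inequality, (A1) and \eqref{e:N1}, the contribution is at most $C\{\rho\hat V(\delta)\}^{1/2}$.

\paragraph{Frequencies $N<j\le N_1$.}
Put $b_M=M^{2r}t_M/n$, so that $\sum_Mb_M\le C\rho$ by Lemma~\ref{l:code}(i). Since $M^{-4}=\rho/\tau_M$ and $t_M\ge\tau_M^{-2}\log n$, the right-hand side of (G3) is at most $C(\rho\tau_Mb_M)^{1/2}+Cb_M$. Integrate (G3) against the two kernels and sum over $M$. As $\sum_M\tau_M\le2$, the $y_j$ contribute at most $C\rho$.

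It remains to treat $\tilde a_j-a_j$. If $r\ge4$, then $n\rho^{1+r/2}\le\log^3n$, so (G6) and \eqref{e:conv} give
\[
\sum_{M/2<j\le4M}\delta_j^2\le CnM^{-2r}\rho\log n+C\log^3n\le C\tau_M^{-r/2}\log^4n .
\]
Thus \eqref{e:D} holds for large $n$. For every $r$, Lemma~\ref{l:code}(ii) therefore provides a random $\gamma$ on each block, with the sample held fixed. By (G5) and the minimality in Step 2, $\sum_{N<j\le N_1}j^{2r+4}|\tilde a_j|\le\pi L$. Since $|\delta_j-\E_\gamma\gamma_j|\le2\rho j^4$,
\[
\Big|\sum_{N<j\le N_1}j^{2r}(\delta_j-\E_\gamma\gamma_j)(\tilde a_j-a_j)\Big|\le4\pi L\rho .
\]
Both $\tilde a$ and $a$ satisfy \eqref{e:lp}. By Jensen's inequality, Lemma~\ref{l:code}(ii) and (G4),
\[
\E_\gamma\Big|\sum_{j\in I_M}j^{2r}\gamma_j(\tilde a_j-a_j)\Big|\le
Cb_M^{1/2}\Big(\sum_{j\in I_M}j^{2r}\delta_j^2|\hat c_j|^2+\frac{M^{2r+1}v_M}n\Big)^{1/2}+Cb_M .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{l:code}(i), the sum of these bounds over $M$ is at most $C\{\rho\hat V(\delta)\}^{1/2}+C\rho$.

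\paragraph{Conclusion.}
The three ranges give $X\le C\rho+C\{\rho\hat V(\delta)\}^{1/2}$. With the first inequality in \eqref{e:conv}, this implies $X\le C\rho$.

For the expectation, note that the uniform kernel has $\hat\ell=0$, and that $u$ is feasible in Step 2 with $|u_j|\le1$. Hence, for every sample,
\[
\hat V(\hat\alpha)\le\frac1n+2\sum_jj^{2r}|\tilde a_j|\le CN_1^{2r+5}\le Cn^{5/4},
\]
by \eqref{e:N1}. So $\ell(\hat\alpha)\le2\hat V(\hat\alpha)+C\le Cn^{5/4}$, and the complement of $\Omega$ contributes $O(n^{-7/4})=o(\rho)$. \qed

\section{Unimodal kernels}\label{a:uni}

We prove Proposition~\ref{p:uni}. The only non-zero coefficient is $c_k=\sqrt{\pi L}\,k^{-r-2}$. Thus $f\in\F$ for large $n$, and $a_k\asymp k/n$. With probability tending to one, $|z_k|\le c_k/4$, by Chebyshev's inequality, and $\sum_{k/2\le j<k}|\hat c_j|^2\ge k/(4n)$, by \eqref{e:c1}. We work on this event.

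A kernel in $\mathcal U$ is a mixture of uniform densities on arcs $[-t,t]$. Its coefficient $\alpha_j$ is then the corresponding mixture of $\varsigma(jt)$, where $\varsigma(v)=\sin(v)/v$. For $0<v\le v'$ we have $1-\varsigma(v)\le1.6\{1-\varsigma(v')\}$. This follows from monotonicity if $v'\le\pi$, and from $\varsigma(v)\ge-1/\pi$ and $\varsigma(v')\le1/(2\pi)$ otherwise. Hence $1-\alpha_j\le1.6(1-\alpha_k)$ for $j\le k$.

If $\alpha_k\le1/2$, frequency $k$ contributes at least $k^{2r}a_k/16$ to $\pi\,\ISE(K)$. If $\alpha_k>1/2$, then $\alpha_j\ge1/5$ for $j<k$, and the frequencies $k/2\le j<k$ contribute at least $ck^{2r+1}/n$. Both quantities have order $n^{-4/(2r+5)}$, which proves the first bound.

For the second, take $K(\theta)=\mathcal J(k\theta)$, where $\mathcal J$ is the Jackson kernel of degree at most $h=k^{1/(2r+5)}$. By \eqref{e:ise},
\[
\MISE(K)\le Ck^{2r}\big(a_kh^{-4}+h^{2r+1}/n\big)\le Cn^{-1}k^{2r+1}h^{-4},
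\]
which has the stated order. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ameijeiras-Alonso, J. (2024). A reliable data-based smoothing parameter selection method for circular kernel estimation. \emph{Stat. Comput.} 34. arXiv:2211.10212.
\item Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 463--482.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.
\item Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113, 399--419.
\item Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.
\item Di Marzio, M., Panzera, A. and Taylor, C. C. (2011). Kernel density estimation on the torus. \emph{J. Statist. Plann. Inference} 141, 2156--2173.
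\item Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.
\item Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. \emph{J. Roy. Statist. Soc. B} 54, 475--530.
\item Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. \emph{Probab. Theory Related Fields} 90, 149--173.
\item Hall, P., Watson, G. S. and Cabrera, J. (1987). Kernel density estimation with spherical data. \emph{Biometrika} 74, 751--762.
\item Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}, 163--179. Springer.
\item Hsieh, J.-T., Lee, D. Z., Mohanty, S., Putterman, A. and Zhang, R. Y. (2025). Sparsifying Cayley graphs on every group. Preprint.
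\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22, 835--866.
\item Lee, J. R. (2017). Covering the large spectrum and generalized Riesz products. \emph{SIAM J. Discrete Math.} 31, 562--572.
\item Lerasle, M., Magalh\~aes, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. \emph{Progress in Probability} 71, 425--460. arXiv:1511.02112.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. \emph{Bernoulli} 12, 351--370.
\item Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 1025--1045.
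\item Sheather, S. J. and Jones, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. \emph{J. Roy. Statist. Soc. B} 53, 683--690.
\item Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12, 1285--1297.
\item Tenreiro, C. (2022). Kernel density estimation for circular data: a Fourier series-based plug-in approach for bandwidth selection. \emph{J. Nonparametr. Stat.} 34, 377--406.
\item Tsuruta, Y. (2026). Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.
\item Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2, 527--550.
\end{list}

\end{document}
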